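# A Short Proof of Polynomial-Time Convergence for SVM Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Hush and Scovel that rate certifying decomposition algorithms for support vector machines (SVMs) converge in polynomial time. We obtain their exact bound for every such algorithm, and their bound of $4LC^2m^4/\epsilon$ iterations for their own choice of working set. The first bound is the telescoping sum of one inequality. The second needs no linear programming, because the chosen pair always comes from splitting the sorted gradient at the number of negative labels. The same argument shows that their algorithm, unchanged, needs only $4LC^2m^2/\epsilon+O(m^2\log(Cm/\epsilon))$ iterations.

## 1 Introduction

A decomposition algorithm trains an SVM on $m$ samples by repeatedly optimizing the dual criterion over a small *working set* of variables. Hush and Scovel (2003) proved a polynomial bound on the number of iterations when each working set contains a *rate certifying pair*, and showed how to find such a pair in $O(m\log m)$ time. Their iteration bound uses auxiliary sequences, an induction, a case split, and a recurrence estimate of Dunn (1979). Their pair comes from the Karush-Kuhn-Tucker conditions of a linear program, and its quality is quoted from Chang, Hsu, and Lin (2000). In this paper we prove both parts directly from the quadratic expansion of the criterion, with one paragraph for each (Theorem 1 and Lemma 1). No outside result is used in either proof. The next section states the problem and derives the two inequalities that we need.

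## 2 Preliminaries

Consider $m$ samples with labels $y_p\in\{-1,1\}$, of which $n$ are negative, where $0<n<m$. Let $K$ be their positive semi-definite kernel matrix, let $Q_{pq}=y_py_qK_{pq}$, and let $C>0$. The Wolfe dual problem is

$$\max\; R=\lambda\cdot 1-\tfrac12\lambda\cdot Q\lambda\qquad\text{s.t.}\quad \lambda\cdot y=0,\quad \lambda\in[0,C]^m .$$

Let $L>0$ be the largest spectral norm of a $2\times2$ principal submatrix of $Q$. The matrix $K$ gives the same value, since only off-diagonal signs differ.

We remove the labels from the constraints as in the canonical dual of Hush, Kelly, Scovel, and Steinwart (2006). Put $a_p=\lambda_p$ if $y_p=1$ and $a_p=C-\lambda_p$ if $y_p=-1$. The feasible set becomes

$$\Lambda=\Big\{a\in[0,C]^m:\ \sum_p a_p=Cn\Big\}.$$

As a function of $a$, the criterion satisfies

$$R(a+d)=R(a)-v\cdot d-\tfrac12\, d\cdot Kd,\qquad v_p=\sum_q\lambda_qy_qK_{pq}-y_p. \tag{1}$$

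Let $a^*$ be optimal, and call $\Delta(a)=R(a^*)-R(a)$ the *gap* at $a\in\Lambda$. Take $d=a^*-a$ in (1). Its components sum to zero and $d\cdot Kd\ge0$, so for every real $\mu$,

$$\Delta(a)\le\sum_p(v_p-\mu)(a_p-a_p^*). \tag{2}$$

A *transfer* of size $s\ge0$ on a pair $\{i,j\}$ subtracts $s$ from the component of $a$ with the larger value of $v$ and adds $s$ to the other. If $v_i=v_j$, either direction is allowed. The displacement has $|d|^2=2s^2$, so by (1),

$$R(a+d)-R(a)\ \ge\ s|v_i-v_j|-Ls^2. \tag{3}$$

The transfer is *feasible* if $a+d\in\Lambda$. In that case $s\le C$, and every smaller transfer in the same direction is feasible.

## 3 Certifying Pairs and the Decomposition Algorithm

**Definition 1.** A pair $\{i,j\}$ is *certifying* at $a$ if it admits a feasible transfer with $s|v_i-v_j|>0$. It is *$\alpha$-rate certifying*, where $0<\alpha<1$, if it admits a feasible transfer with

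$$s|v_i-v_j|\ge\alpha\Delta(a). \tag{4}$$

These are the notions of Hush and Scovel. The largest feasible value of $s|v_i-v_j|$ is the best first-order gain available on the pair, which is their $\acute\sigma$ evaluated on that pair.

A feasible point is optimal exactly when it has no certifying pair. Indeed, a small transfer on a certifying pair increases $R$ by (3). If there is no such pair, take $\mu=\max\{v_p:a_p>0\}$. Then $a_p=0$ wherever $v_p>\mu$ and $a_p=C$ wherever $v_p<\mu$, so no term of (2) is positive.

**Algorithm $A_1$: Decomposition.** Let $a(0)$ correspond to $\lambda=0$, and let $W(0)$ be any index set meeting both classes. For $k=1,2,\dots$:

1. Let $a(k)$ maximize $R$ over the points of $\Lambda$ that agree with $a(k-1)$ outside $W(k-1)$.
2. If $a(k)$ has no certifying pair, stop.
3. Choose a certifying pair, and let $W(k)$ be any index set containing it.

The algorithm is *$\alpha$-rate certifying* if every pair chosen in step 3 is. Write $\Delta_k=\Delta(a(k))$, with $\Delta_k=0$ after termination. By step 1 the gaps $\Delta_k$ are nonincreasing.

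## 4 Convergence

The closest later work is that of Simon (2004), Hush et al. (2006), and List and Simon (2007). They change the selection rule, which raises $\alpha$ from $1/m^2$ to order $1/m$. List and Simon also shorten the convergence proof. They optimize the one-step bound exactly and count the two resulting regimes separately, and they take their working set from a basic solution of an auxiliary linear program. Beck, Pauwels, and Sabach (2018) treat working set methods together with conditional gradient methods that have an approximate linear oracle. Given such an oracle, a rate follows by induction along a schedule of step sizes, as in Lacoste-Julien, Jaggi, Schmidt, and Pletscher (2013).

Two ideas below are borrowed. Summing increments of the reciprocal gap is classical, and underlies the estimate of Dunn (1979). The selection rule, with its two comparisons of a maximum to an average, is due to Chang et al. (2000).

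We simplify each part by one observation. In section 4.1 we compare each iteration with a transfer proportional to the gap *after* that iteration. This is legitimate because the algorithm never computes the comparison, and it gives an inequality that telescopes as it stands. In section 4.2, where the saving is larger, the identity $\sum_pa_p=Cn$ replaces the linear program.

### 4.1 Convergence Rate

The second assertion below is Theorem 5 of Hush and Scovel. The tolerance $\epsilon>0$ is arbitrary and may depend on $m$.

**Theorem 1.** *Let $A_1$ be $\alpha$-rate certifying, and let $M\ge\max\{4LC^2,\,2\alpha\Delta_0\}$. If $\Delta_N>0$, then*

$$N\le1+\frac{M}{\alpha^2}\Big(\frac1{\Delta_N}-\frac1{\Delta_0}\Big). \tag{5}$$

*In particular, $\Delta_N\le\epsilon$ whenever*

$$N\ge\frac1{q^*\alpha}\Big(\frac{BL}{\alpha\epsilon}-1\Big)+1, \tag{6}$$

*where $q^*=\min\{\frac1{4C^2},\frac12\}$ and $B=\max\{1,\frac{\alpha\Delta_0}{L}\}$.*

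*Proof.* Inequality (5) is trivial for $N\le1$. For $1\le k<N$, let $s$ be the size of a transfer satisfying (4) on the pair chosen at $a(k)$, and put

$$t=2\alpha\Delta_{k+1}/M .$$

Since $\Delta_{k+1}\le\Delta_k\le\Delta_0$, the conditions on $M$ give $t\le1$ and $LC^2t\le\alpha\Delta_k/2$. The transfer of size $ts$ is feasible and stays within $W(k)$, so the next iteration gains at least as much as it does. By (3), (4) and $s\le C$,

$$\Delta_k-\Delta_{k+1}\ \ge\ t\,(\alpha\Delta_k-LC^2t)\ \ge\ \frac{t\alpha\Delta_k}{2}\ =\ \frac{\alpha^2}{M}\,\Delta_k\Delta_{k+1}.$$

Divide by $\Delta_k\Delta_{k+1}$ and sum over $k$ to get $1/\Delta_N-1/\Delta_1\ge(N-1)\alpha^2/M$. As $\Delta_1\le\Delta_0$, this proves (5).

The value $M=BL/q^*=\max\{L,\alpha\Delta_0\}\cdot\max\{4C^2,2\}$ is admissible and satisfies $M/(\alpha^2\Delta_0)\ge1/(q^*\alpha)$. So if $\Delta_N>\epsilon$, then (5) says that (6) fails. ♦

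### 4.2 Computing a Rate Certifying Pair

**Algorithm $A_2$: Pair Selection.** Given $a\in\Lambda$ and $v$:

1. Let $J$ index the $n$ smallest $v_p$, breaking ties arbitrarily. Choose $\mu$ with $\max_{p\in J}v_p\le\mu\le\min_{p\notin J}v_p$. Call $J$ and its complement the two *sides*.
2. Put $w_p=C-a_p$ for $p\in J$ and $w_p=a_p$ for $p\notin J$.
3. Return an index $i$ maximizing $w_p|v_p-\mu|$, and an index $j$ maximizing $w_p$ on the side opposite to $i$.

**Lemma 1.** *Algorithm $A_2$ runs in $O(m\log m)$ time. Its pair admits a feasible transfer of size $s=w_i/m$, and $s|v_i-v_j|\ge\Delta(a)/m^2$. Thus the pair is $1/m^2$-rate certifying.*

*Proof.* The work is one sort and $O(m)$ further operations. Since $0\le a_p^*\le C$, the $p$-th term of (2) is at most $w_p|v_p-\mu|$. Since $\mu$ lies between $v_i$ and $v_j$,

$$\Delta(a)\ \le\ m\,w_i|v_i-\mu|\ \le\ m\,w_i|v_i-v_j|\ =\ m^2s|v_i-v_j| .$$

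The two sides have equal total weight, because

$$\sum_{p\in J}w_p=Cn-\sum_{p\in J}a_p=\sum_{p\notin J}w_p .$$

Hence $w_i\le mw_j$, so $s\le\min\{w_i,w_j\}$. This is the condition for the transfer toward $J$ to be feasible. ♦

The proof also supplies the stopping test. If $w_i|v_i-\mu|=0$ then $a$ is optimal, and otherwise the pair is certifying.

At a nonoptimal point, $A_2$ is exactly the procedure of the same name in Hush and Scovel. They initialize a vector $\eta$ with $y_p\eta_p=-a_p$, so $\eta\cdot y=-Cn$. Their split index $\lfloor-\eta\cdot y/C\rfloor$ is therefore always $n$, and their branch for a fractional remainder is never entered. They end with $y_p\eta_p=w_p$ on $J$ and $y_p\eta_p=-w_p$ off $J$, so their two final maximizations are step 3.

### 4.3 Summary of Rates

By Lemma 1, the bound (6) holds with $\alpha=1/m^2$ for every $C$ when $A_1$ takes its pairs from $A_2$. The bound announced in the abstract of Hush and Scovel follows, under a weaker hypothesis and with no terms neglected.

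**Corollary 1.** *Suppose $2mLC\ge1$, which holds in particular if $\sqrt{1/2}\le C\le mL$. Then $A_1$ with $A_2$ reaches a gap of at most $\epsilon$ within $4LC^2m^4/\epsilon$ iterations.*

*Proof.* We have $R=0$ at $\lambda=0$, and $R\le\lambda\cdot1\le Cm$ on the feasible set, so $\Delta_0\le Cm$. Thus $2\alpha\Delta_0\le2C/m\le4LC^2$, and we may take $M=4LC^2$. Since $M/(\alpha^2\Delta_0)\ge2$, (5) shows that $\Delta_N>\epsilon$ forces $N<4LC^2m^4/\epsilon-1$. ♦

With working sets of size two and unit-cost kernel evaluations, solving the subproblem takes constant time and updating $v$ takes $O(m)$. The total time is then $O(LC^2m^5\log m/\epsilon)$. This completes the proof of the bounds of Hush and Scovel.

The argument also shows where those bounds are wasteful. Theorem 1 allows for a transfer of size $C$, while the transfer in Lemma 1 has size at most $C/m$.

**Theorem 2.** *For every $C>0$ and $0<\epsilon\le Cm$, Algorithm $A_1$ with $A_2$ has $\Delta_N\le\epsilon$ whenever*

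$$N\ \ge\ 1+\frac{4LC^2m^2}{\epsilon}+2m^2\ln\frac{Cm}{\epsilon}.$$

*Proof.* Suppose that $\Delta_N>\epsilon$. For $1\le k<N$, scale the transfer of Lemma 1 by the factor $t$ defined by $1/t=1+2LC^2/\Delta_{k+1}$. Then $t\le1$ and $LC^2t\le\Delta_k/2$. By (3) and $s\le C/m$,

$$\Delta_k-\Delta_{k+1}\ \ge\ \frac{t}{m^2}(\Delta_k-LC^2t)\ \ge\ \frac{t\Delta_k}{2m^2}.$$

Multiply by $2m^2/(t\Delta_k)$ and use $1-x\le\ln(1/x)$ with $x=\Delta_{k+1}/\Delta_k$. This gives

$$1\ \le\ 2m^2\ln\frac{\Delta_k}{\Delta_{k+1}}+4LC^2m^2\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big).$$

Summing over $k$ and using $\epsilon<\Delta_N\le\Delta_1\le Cm$ contradicts the assumed bound on $N$. ♦

## 5 Discussion

The polynomial-time theorem rests on the two inequalities (2) and (3). The first, split at the $n$-th smallest value of $v$, produces a rate certifying pair. The second shows that such a pair raises the reciprocal of the gap by a fixed amount. Neither step restricts the rest of the working set, so the results cover the whole class of algorithms for which Hush and Scovel proved their rates.

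Hush and Scovel asked whether the factor $m^4$ in their bound is tight. Theorem 2 shows that it is not, even for their own selection rule. We have not found this statement in the literature, where the order $m^2/\epsilon$ is reached by changing the rule (Simon, 2004; Hush et al., 2006; List & Simon, 2007). Those rules keep an advantage in the logarithmic term, whose coefficient is of order $m$ rather than $m^2$. We do not know whether that term can be reduced for $A_2$.
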